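\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Exact $(1-1/\eu)$-Approximation for Fair Submodular Maximization over a Knapsack and a Matroid Base Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
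We study the maximization of a monotone submodular function when the chosen set must fit a budget and meet a lower and an upper quota in each of several groups. Li, Xu, Yang and Zhang (IJCAI 2025) obtained the ratio $\frac12(1-1/\eu)-\epsilon$ for a constant number of groups and left the case of many groups open.

We give a randomized polynomial-time algorithm for any number of groups. It violates no constraint and attains the optimal ratio $1-1/\eu$, with no $\epsilon$ loss. A deterministic version attains $1-1/\eu-\epsilon$ in time $2^{O(1/\epsilon)}$ times a fixed polynomial. Both guarantees hold for a more general problem: the solution must be a base of an arbitrary matroid, fit the budget, and meet quotas on a constant number of additional groups that may overlap. For objectives of curvature at most a constant $\kappa>0$, the randomized ratio improves to the optimal $1-\kappa/\eu$. The main tool is a local search that maximizes the Lov\'asz extension of a non-oblivious potential.
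\end{abstract}

\section{Introduction}

Many selection tasks, including data summarization and committee election, can be written as the maximization of a monotone submodular function. The best ratio achievable in polynomial time is $1-1/\eu$ under a cardinality constraint~\cite{NWF78,NW78,Feige98}. The same ratio is achievable under a knapsack constraint~\cite{Svi04} and under a matroid constraint~\cite{CCPV11}.

When the elements come from different demographic groups, one also wants every group to be represented. Celis, Huang and Vishnoi~\cite{CHV18} model this by a lower and an upper bound on the number of elements taken from each group. They show that, for disjoint groups and a cardinality constraint, the ratio $1-1/\eu$ is still achievable.

Li, Xu, Yang and Zhang~\cite{LXYZ25} replace the cardinality constraint by a knapsack. Their main theorem gives the ratio $\frac12(1-1/\eu)-\epsilon$, with probability at least $1-1/\eu-1/\eu^2$, provided that the number of groups is constant. To reach $1-1/\eu-\epsilon$, they let either the budget or the quotas hold only in expectation. They ask whether any non-trivial ratio is possible for many groups when all constraints are hard.

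We show that the full ratio $1-1/\eu$ is possible. It remains possible when the groups form a hierarchy of any size, such as regions and districts, and a few further attributes, such as gender and age, carry their own quotas across this hierarchy.

\subsection{Problem Definition and Challenges}

An instance of \emph{fair knapsack-constrained submodular maximization} (FKSM) has a set $E$ of $n$ elements, a non-negative monotone submodular function $f$ given by a value oracle, rational weights $w_e$, and a budget $B$. It also has a partition of $E$ into groups $G_1,\dots,G_k$ with integer bounds $l_i,u_i$. The task is to maximize $f(S)$ subject to
\[
w(S)\le B \qquad\text{and}\qquad l_i\le |S\cap G_i|\le u_i\quad\text{for all } i\in[k].
\]
The half-open intervals of~\cite{LXYZ25} are covered by shifting $l_i$. We assume that a feasible set exists and write $\opt$ for the optimal value. We also assume $f(\emptyset)=0$, since a ratio for $f-f(\emptyset)$ implies the same ratio for $f$.

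We solve the following generalization, which we call \emph{matroid FKSM}. In place of the partition, we are given a matroid $\cM$ by an independence oracle, and \emph{side groups} $H_1,\dots,H_h\subseteq E$ with integer bounds $l'_j,u'_j$. The side groups may overlap. A set $S$ is feasible if
\[
S \text{ is a base of } \cM,\qquad w(S)\le B,\qquad l'_j\le |S\cap H_j|\le u'_j\quad\text{for all } j\in[h].
\]
The fair sets of a given size are the bases of a matroid (Lemma~\ref{lem:laminar}). Hence FKSM with any number of groups reduces to matroid FKSM with $h=0$.

There are two difficulties. The first is that feasibility is not closed under taking subsets. An overfull knapsack cannot be repaired by dropping elements. As noted in~\cite{LXYZ25}, one cannot reserve part of the budget in advance either, since the lower bounds may need all of it.

The second difficulty is the loss in rounding. Guessing a few valuable elements of an optimal solution creates a surplus over the ratio $1-1/\eu$, but this surplus is worth only a constant number of marginal values. To avoid an $\epsilon$ loss, the rest of the algorithm must lose no more than that. Concentration bounds for randomized rounding are too coarse for this purpose. Pipage rounding loses nothing, because the multilinear extension is convex along a single exchange. However, preserving both the group counts and the weight may require two simultaneous exchanges, and along such a direction the multilinear extension need not be convex.

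\subsection{Our Techniques and Results}

Throughout, $\poly$ denotes a polynomial of absolute constant degree in the input length, which includes the length of an oracle answer. Our first result answers the question of~\cite{LXYZ25} with the optimal ratio.

\begin{theorem}\label{thm:fksm}
FKSM with an arbitrary number of groups admits the following algorithms, both of which always output a feasible set.
\begin{enumerate}
\item[(a)] A randomized polynomial-time algorithm whose output has value at least $(1-1/\eu)\,\opt$ with probability at least $1-2^{-n}$.
\item[(b)] For every $\epsilon\in(0,1)$, a deterministic algorithm with ratio $1-1/\eu-\epsilon$ and running time $2^{O(1/\epsilon)}\cdot\poly$.
\end{enumerate}
\end{theorem}

This is a special case of the next theorem. Write $f(e\mid S)=f(S+e)-f(S)$. We say that $f$ has \emph{curvature at most $\kappa$} if $f(e\mid E-e)\ge(1-\kappa)f(\{e\})$ for all $e\in E$. Every monotone submodular function has curvature at most $1$.

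\begin{restatable}{theorem}{general}\label{thm:general}
Consider matroid FKSM with an objective of curvature at most $\kappa\in(0,1]$. Let $d=h+1$ if the side groups are pairwise disjoint, and $d=2^h$ otherwise. The following algorithms exist, and both always output a feasible set.
\begin{enumerate}
\item[(a)] A randomized algorithm with running time $n^{O(d/\kappa)}\cdot\poly$ whose output has value at least $(1-\kappa/\eu)\,\opt$ with probability at least $1-2^{-n}$.
\item[(b)] For every $\epsilon\in(0,1)$, a deterministic algorithm with ratio $1-\kappa/\eu-\epsilon$ and running time $2^{O(1/\epsilon)}n^{O(d/\kappa)}\cdot\poly$.
\end{enumerate}
The same holds if the base constraint is replaced by independence in a matroid, or by lower and upper bounds on the members of an arbitrary laminar family.
\end{restatable}

Our main technique is a \emph{local search on the Lov\'asz extension}. This extension is convex in every direction. We can therefore move from any point to one with few fractional coordinates, without decreasing the extension and without changing the weight or the side group counts. A local maximum of the Lov\'asz extension may be poor in general. At a nearly integral point, however, its slope along an exchange is bounded below by a difference of two marginal values, as in the analysis of discrete local search. We apply this observation to the non-oblivious potential of Filmus and Ward~\cite{FW14}, in the form given by Buchbinder and Feldman~\cite{BF24}. The outcome is that each linear side constraint costs at most three singleton values, whatever the signs and sizes of its coefficients.

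\begin{restatable}{theorem}{additive}\label{thm:additive}
Let $Q$ be the intersection of the base polytope of a matroid on $E$ with a rational system $Az\le\theta$, where $A$ has rank at most $d$. Suppose that $Q$ contains the indicator vector of a base, and let $\opt$ be the largest value of such a base. Let $f$ have curvature at most $\kappa\le 1$, and put $\mu=\max_{e\in E}f(\{e\})$. For every integer $\ell\ge1$, one can compute a point $y\in Q$ with
\[
f(\{e: y_e=1\})\ \ge\ \Big(1-\frac{\kappa}{\eu}-\frac{1}{\eu\ell}\Big)\opt-\Big(3d+\frac1{10}\Big)\mu .
\]
This can be done deterministically in time $2^{O(\ell)}\cdot\poly$. It can also be done by a randomized algorithm in time $\ell^{O(1)}\cdot\poly$; then $y\in Q$ always holds, and the inequality holds with any prescribed probability $1-2^{-\poly}$.
\end{restatable}

To derive Theorem~\ref{thm:general}, we complete the integral part of $y$ to a feasible set by one linear program. We pay for the additive loss by partial enumeration, as in~\cite{KMN99,Svi04}. For FKSM, nine guessed elements suffice. The polynomials in our running times have large degree, and we have not tried to optimize them.

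\subsection{Other Related Works}

FKSM was studied in the streaming model by Cui et al.~\cite{CHTLL24}, whose algorithm relaxes the fairness constraints. Additive objectives were treated by Patel, Khan and Louis~\cite{PKL21}. Without lower bounds, Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ10} obtain $1-1/\eu-\epsilon$ for the independent sets of a matroid with constantly many knapsacks. Mizrachi et al.~\cite{MSSU19} obtain the same ratio when constantly many covering constraints are added, but satisfy those only up to a factor $1-\epsilon$.

Fairness under a general matroid, without a knapsack, is studied in~\cite{ETNV24,MST26,CRSVZ26}. For a constant number of disjoint groups, Chekuri, Rohwedder, Singer, Vondr\'ak and Zenklusen~\cite{CRSVZ26} give the ratio $1/2-O(\epsilon)$ while meeting the lower bounds up to a factor $1-\epsilon$. In that setting Theorem~\ref{thm:general} gives $1-1/\eu$ with no violation, even with a knapsack. For arbitrarily many groups, they meet all bounds and obtain $\Omega(1/\log n)$ in quasi-polynomial time. Inamdar~\cite{Ina26} obtains $1-1/\eu-\epsilon$ for common independent sets of a prescribed size under a knapsack constraint, in time exponential in the size of the solution.

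We use several known ingredients. The potential and its telescoping analysis come from~\cite{FW14,BF24}. The treatment of curvature by splitting off an additive function is due to Sviridenko, Vondr\'ak and Ward~\cite{SVW17}. The near-integrality of a matroid polytope cut by few constraints was used for linear objectives by Grandoni, Ravi, Singh and Zenklusen~\cite{GRSZ14}. The new part is the search of Section~\ref{sec:search}, which combines these ingredients under hard side constraints.

\subsection{Roadmap}

Section~\ref{sec:pre} collects the facts we need about matroids and the Lov\'asz extension. Section~\ref{sec:search} presents the local search and proves Theorem~\ref{thm:additive}. Section~\ref{sec:enum} derives Theorems~\ref{thm:fksm} and~\ref{thm:general} and discusses their limits. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We write $\chi_T$ for the indicator vector of a set $T$, $\chi_a$ for $\chi_{\{a\}}$, and $z(T)$ for $\sum_{v\in T}z_v$. For $z\in[0,1]^V$, let
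\[
S_z=\{v: z_v=1\}\qquad\text{and}\qquad J_z=\{v:0<z_v<1\}.
\]
The \emph{base polytope} of a matroid $\cN$ on $V$ with rank function $\rk$ is the convex hull of the indicator vectors of its bases. It equals
\[
P=\{z\ge0:\ z(T)\le\rk(T)\text{ for all }T\subseteq V,\ z(V)=\rk(V)\}.
\]
Given an independence oracle, one can separate over $P$ in polynomial time. Hence linear programs over $P$ with additional explicit constraints can be solved in polynomial time, with an optimal vertex as the answer~\cite{GLS88}. The Euclidean projection onto an explicitly given rational polyhedron is also computable in polynomial time~\cite{KTK80}.

\begin{lemma}[see~\cite{Sch03}]\label{lem:matroid}
The following hold for every matroid $\cN$ on $V$.
\begin{enumerate}
\item[(a)] For bases $T$ and $O$, there is a bijection $b:O\setminus T\to T\setminus O$ such that $T+a-b(a)$ is a base for every $a\in O\setminus T$.
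\item[(b)] For a chain $\emptyset=U_0\subset U_1\subset\dots\subset U_p=V$, the bases $T$ with $|T\cap U_i|=\rk(U_i)$ for all $i$ are exactly the bases of the matroid $\bigoplus_i(\cN|U_i)/U_{i-1}$.
\end{enumerate}
\end{lemma}

\begin{definition}[Lov\'asz Extension]
Let $g$ be submodular on $V$ with $g(\emptyset)=0$. For an ordering $\sigma$ of $V$, let $s^\sigma_v$ be the marginal value of $v$ with respect to the elements before it. The Lov\'asz extension of $g$ is $L(z)=\max_\sigma\ip{s^\sigma}{z}$.
\end{definition}

\begin{lemma}[\cite{Lov83}]\label{lem:lovasz}
If $\sigma$ lists $V$ in non-increasing order of $z$, then $L(z)=\ip{s^\sigma}{z}$.
\end{lemma}

The next three lemmas are also known. See~\cite{GRSZ14} for the first, \cite{Sch03} for the intersection theorems behind the second, and~\cite{EMNTT20} for the third in the case of disjoint groups. Appendix~\ref{app} proves them in the form that we use.

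\begin{lemma}[Near-Integrality]\label{lem:sparse}
Let $P$ be a matroid base polytope and let $A$ have rank at most $d$. If $z$ is a vertex of $P\cap\{Az\le\theta\}$ or of $P\cap\{Az=\theta\}$, then $|J_z|\le2d$ and $z(J_z)\le d$.
\end{lemma}

\begin{lemma}[Integrality]\label{lem:integral}
Let $P$ be a matroid base polytope, let $H_1,\dots,H_h$ be pairwise disjoint, and let $l'_j,u'_j$ be integers. Then every vertex of $\{z\in P: l'_j\le z(H_j)\le u'_j\text{ for all }j\}$ is integral.
\end{lemma}

\begin{lemma}[Fair Sets as Bases]\label{lem:laminar}
Consider a laminar family on $E$ with integer lower and upper bounds on its members, and an integer $\nu$. If some set of size $\nu$ satisfies all bounds, then the sets of this kind are the bases of a matroid. Both the existence of such a set and independence in this matroid can be tested in polynomial time.
\end{lemma}

\section{Local Search on the Lov\'asz Extension}\label{sec:search}

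The goal of this section is the following theorem.

\additive*

We first describe the search for an abstract potential $g$. The potential is chosen in Section~\ref{sec:potential}.

\subsection{The Algorithm}\label{sec:alg}

Let $\cN$ be a matroid on a set $V$ of size $N$, with base polytope $P$. Let $Q=\{z\in P: Az\le\theta\}$, where $A$ has rank at most $d$. Call a base $O$ \emph{feasible} if $\chi_O\in Q$, and assume that one exists. Let $g$ be a submodular function on $V$ with $g(\emptyset)=0$ and all marginal values in $[0,1]$, and let $L$ be its Lov\'asz extension. Then $0\le L\le N$ on $[0,1]^V$. Set
\[
\tau=\frac1{30N},\qquad \Lambda=N^6,\qquad \eta=\frac{\tau}{8\Lambda},\qquad \xi=\frac{\eta\tau}{8N}.
\]
The algorithm accesses $g$ only through estimates of marginal values. An estimate is \emph{accurate} if its additive error is at most $\xi$.

The search takes place on a face of $P$. Define a directed graph on $V$ that has an arc $(a,b)$, for $a\ne b$, whenever there is a point
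\begin{equation}\label{eq:witness}
p^{ab}\in Q\qquad\text{with}\qquad p^{ab}+\chi_a-\chi_b\in P .
\end{equation}
Each arc can be tested by one linear program. Number the strongly connected components $C_1,C_2,\dots$ so that no arc leaves any of the sets $U_i=C_1\cup\dots\cup C_i$. Let
\[
W=\{z\in\R^V: z(U_i)=\rk(U_i)\text{ for all }i\},\qquad P'=P\cap W,\qquad K=\{z\in W: Az\le\theta\}.
\]
By Lemma~\ref{lem:matroid}(b), the face $P'$ is the base polytope of a matroid $\cN'$.

For $x\in P'$, order $J_x$ by non-increasing value of $x$, breaking ties in a fixed way. Let $J_x^{<v}$ be the set of elements of $J_x$ before $v$. The \emph{price vector} $c^x\in[0,1]^V$ is given by
\[
c^x_v=\begin{cases}
g(v\mid S_x-v) & \text{if } v\in S_x,\\
g(v\mid S_x\cup J_x^{<v}) & \text{if } v\in J_x,\\
g(v\mid S_x\cup J_x) & \text{if } x_v=0 .
\end{cases}
\]
Now let $a\neq b$ satisfy $x_a<1$ and $x_b>0$. The ordering $\sigma(x,a,b)$ starts with $S_x$, where $b$ comes last if $b\in S_x$. It continues with $J_x$ in the order above. It ends with the remaining elements, where $a$ comes first if $x_a=0$. This ordering is non-increasing in $x$. Thus the vector $s=s^{\sigma(x,a,b)}$ satisfies
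\begin{equation}\label{eq:subgradient}
\ip{s}{x}=L(x),\qquad s_a=c^x_a,\qquad s_b=c^x_b .
\end{equation}

\begin{algorithm}[htb]
\caption{Local Search on the Lov\'asz Extension}\label{alg:search}
\begin{algorithmic}[1]
\Require A matroid $\cN$, a system $Az\le\theta$, and an estimator for the marginal values of $g$.
\Ensure A point $x\in P'$ and a vertex $y$ of $Q$.
\State Compute $W$, and let $x$ be a vertex of $P'\cap K$.
\For{at most $2N/(\eta\tau)+1$ rounds}
\State Let $q$ be the point of $K$ nearest to $x$.
\State Let $\tilde c$ be an estimate of $c^x$, and set $r\gets\tilde c-2\Lambda(x-q)$.
\State Look for $a,b\in V$ with $r_a-r_b>\tau$ and $x':=x+\eta(\chi_a-\chi_b)\in P'$.
\State If there is no such pair, leave the loop.\label{line:exit}
\State Let $\tilde s$ be an estimate of $s^{\sigma(x,a,b)}$.
\State Replace $x$ by a vertex of $\{z\in P': Az=Ax'\}$ that maximizes $\ip{\tilde s}{z}$.\label{line:vertex}
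\EndFor
\State Let $y$ be a vertex of $Q$ that maximizes $y(S_x)$.
\State \Return $x$ and $y$.
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithmic Intuition.}
Algorithm~\ref{alg:search} increases the function
\[
\Phi(z)=L(z)-\Lambda\dist(z,K)^2,
\]
where $\dist$ is the Euclidean distance. A round makes one small exchange and then moves to a nearly integral point with the same value of $Az$. The second move leaves the penalty unchanged, and by convexity it does not decrease $L$, up to the estimation error.

One could instead walk along the edges of $Q$, but these may be exponentially short. The quadratic penalty lets us use a fixed step length $\eta$, at the price of a tiny violation of $Az\le\theta$. In general, a point of $P$ with a tiny violation can be far from $Q$. Restricting the search to $P'$ rules this out and loses no feasible base, as the next lemma shows.

\begin{lemma}\label{lem:face}
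The face $P'$ has the following properties.
\begin{enumerate}
\item[(a)] Every feasible base $O$ satisfies $\chi_O\in P'\cap K$.
\item[(b)] For every $x\in P'$ there is a point $z\in Q$ with $z\ge x/(1+\lambda)$ coordinatewise, where $0\le\lambda\le\frac12N^{3/2}\dist(x,K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), it suffices to show $\chi_O\in W$. Suppose that $|O\cap U_i|<\rk(U_i)$. Then $(O\cap U_i)+a$ is independent for some $a\in U_i\setminus O$. The unique circuit in $O+a$ therefore contains an element $b\notin U_i$, and $O+a-b$ is a base. So $\chi_O$ witnesses an arc $(a,b)$ leaving $U_i$, a contradiction.

For (b), let $q$ be the point of $K$ nearest to $x$. Both points lie in $W$, so $q-x$ sums to zero on each component $C_i$. Hence $q-x$ is a non-negative combination of vectors $\chi_a-\chi_b$ with $a$ and $b$ in the same component, with coefficients adding up to $\frac12\|q-x\|_1$. Write each such vector as a telescoping sum along a directed path from $a$ to $b$. This gives
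\[
q-x=\sum_{\text{arcs }(a,b)}\lambda_{ab}(\chi_a-\chi_b),\qquad \lambda_{ab}\ge0,
\]
where $\lambda:=\sum\lambda_{ab}\le\frac N2\|q-x\|_1\le\frac12N^{3/2}\|q-x\|_2$. With the points from~\eqref{eq:witness}, define
\[
z=\frac{q+\sum\lambda_{ab}\,p^{ab}}{1+\lambda}=\frac{x+\sum\lambda_{ab}\,(p^{ab}+\chi_a-\chi_b)}{1+\lambda}.
\]
The first expression shows that $Az\le\theta$. The second shows that $z\in P$ and $z\ge x/(1+\lambda)$.
\end{proof}

\subsection{Search Properties}

Part (a) of Lemma~\ref{lem:face} shows that the starting point exists. By Lemma~\ref{lem:sparse}, applied to $P'$, every iterate $x$ satisfies
\begin{equation}\label{eq:sparse}
|J_x|\le2d\qquad\text{and}\qquad x(J_x)\le d .
\end{equation}

The algorithm has $O(N^9)$ rounds and requests $O(N^{10})$ estimates. The encoding length of the iterates stays polynomial, for the following reason. If $x^0$ is the starting point, then the right-hand side in Line~\ref{line:vertex} of round $i$ is $A(x^0+\eta\zeta)$ for an integer vector $\zeta$ with $\|\zeta\|_1\le2i$. So each iterate is a vertex of a polytope whose defining inequalities have polynomial length. Apart from the estimates, the running time is therefore polynomial. These facts, and $y\in Q$, hold whether or not the estimates are accurate.

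In the next three lemmas we assume that all estimates are accurate.

\begin{lemma}[Progress]\label{lem:progress}
Each execution of Line~\ref{line:vertex} increases $\Phi(x)$ by at least $\eta\tau/2$. The loop ends in Line~\ref{line:exit}, and every iterate satisfies $\dist(x,K)\le N^{-5/2}$.
\end{lemma}

\begin{proof}
Let $x''$ be the point that replaces $x$, and let $s=s^{\sigma(x,a,b)}$. The point $x'$ is feasible for the linear program in Line~\ref{line:vertex}, so $\ip{\tilde s}{x''-x'}\ge0$. Since $\|x''-x'\|_1\le N$, we get from~\eqref{eq:subgradient} that
\[
L(x'')\ \ge\ \ip{s}{x''}\ \ge\ \ip{s}{x'}-N\xi\ =\ L(x)+\eta(c^x_a-c^x_b)-N\xi .
\]
The vector $x''-x'$ is parallel to $W$ and lies in the kernel of $A$. Translation by this vector maps $K$ onto itself. Therefore
\[
\dist(x'',K)^2=\dist(x',K)^2\le\|x'-q\|_2^2=\dist(x,K)^2+2\eta\ip{x-q}{\chi_a-\chi_b}+2\eta^2 .
\]
Combining the two bounds with the definition of $r$ gives
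\[
\Phi(x'')-\Phi(x)\ \ge\ \eta(r_a-r_b)-(2\eta+N)\xi-2\Lambda\eta^2\ \ge\ \eta\tau-\frac{\eta\tau}4-\frac{\eta\tau}4 .
\]
The starting point has $\Phi\ge0$, and $\Phi\le N$ on $P'$. Thus there are at most $2N/(\eta\tau)$ replacements, and the loop ends in Line~\ref{line:exit}. Finally, $\Phi(x)\ge0$ implies $\dist(x,K)^2\le N/\Lambda=N^{-5}$.
\end{proof}

\begin{lemma}[Local Optimality]\label{lem:local}
The final point $x$ satisfies $\ip{c^x}{\chi_O-x}\le\frac1{10}$ for every feasible base $O$.
\end{lemma}

\begin{proof}
Let $q,\tilde c,r$ be the vectors of the last round. By Lemma~\ref{lem:progress},
\[
\|r\|_1\le N(1+\xi)+2\Lambda\sqrt N\cdot N^{-5/2}\le4N^4 .
\]
Since $P'$ has dimension less than $N$, we can write $x=\sum_i\alpha_i\chi_{T_i}$ as a convex combination of at most $N$ bases of $\cN'$. By Lemma~\ref{lem:face}(a), $O$ is also a base of $\cN'$.

Suppose that $\alpha_i\ge\eta$. If $T_i+a-b$ is a base of $\cN'$, with $a\notin T_i$ and $b\in T_i$, then
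\[
x+\eta(\chi_a-\chi_b)=x-\eta\chi_{T_i}+\eta\chi_{T_i+a-b}\in P' .
\]
As the loop ended in Line~\ref{line:exit}, we have $r_a-r_b\le\tau$. Summing over the bijection of Lemma~\ref{lem:matroid}(a) yields $\ip{r}{\chi_O-\chi_{T_i}}\le N\tau$.

The coefficients $\alpha_i<\eta$ add up to at most $N\eta$. For these indices we use $\ip{r}{\chi_O-\chi_{T_i}}\le\|r\|_1$. Altogether,
\[
\ip{r}{\chi_O-x}\le N\tau+4N^5\eta\le2N\tau .
\]
Since $\chi_O\in K$ and $q$ is the projection of $x$ onto the convex set $K$,
\[
\ip{x-q}{\chi_O-x}=\ip{x-q}{\chi_O-q}-\|x-q\|_2^2\le0 .
\]
Now $\tilde c=r+2\Lambda(x-q)$ gives $\ip{\tilde c}{\chi_O-x}\le2N\tau$. Hence $\ip{c^x}{\chi_O-x}\le2N\tau+N\xi\le3N\tau=\frac1{10}$.
\end{proof}

\begin{lemma}[Feasibility Restoration]\label{lem:restore}
The output satisfies $|S_x\setminus S_y|\le d$.
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:face}(b) and~\ref{lem:progress} give a point $z\in Q$ with $z\ge x/(1+\lambda)$ and $\lambda\le1/(2N)$. By the choice of $y$,
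\[
y(S_x)\ge z(S_x)\ge(1-\lambda)|S_x|\ge|S_x|-\tfrac12 .
\]
On the other hand, Lemma~\ref{lem:sparse} gives $y(S_x)\le|S_x\cap S_y|+y(J_y)\le|S_x\cap S_y|+d$. So the integer $|S_x\setminus S_y|$ is at most $d+\frac12$.
\end{proof}

\subsection{The Potential and the Objective Guarantee}\label{sec:potential}

We return to the setting of Theorem~\ref{thm:additive}. If $\mu=0$, any point of $Q$ will do. Otherwise we scale $f$ so that $\mu=1$.

Following~\cite{SVW17}, put $m_e=f(e\mid E-e)$ and $f_0(T)=f(T)-m(T)$. The function $f_0$ is monotone and submodular, and $f_0(\emptyset)=0$. Since $m(T)\ge(1-\kappa)\sum_{e\in T}f(\{e\})\ge(1-\kappa)f(T)$, we have
\begin{equation}\label{eq:curv}
f_0(T)\le\kappa f(T)\qquad\text{for all }T\subseteq E .
\end{equation}

Following~\cite{BF24}, let $V=E\times[\ell]$, and let $\cN$ be the matroid obtained by replacing each element $e$ by $\ell$ parallel copies $(e,1),\dots,(e,\ell)$. We give each copy the column of $A$ that belongs to $e$, which does not change the rank of $A$. For $X\subseteq V$ and $I\subseteq[\ell]$, let
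\[
\pi_I(X)=\{e: (e,i)\in X\text{ for some }i\in I\},\qquad \pi=\pi_{[\ell]} .
\]
Let $I_j$ be a uniformly random $j$-element subset of $[\ell]$, and put $\phi_j(X)=\E[f_0(\pi_{I_j}(X))]$. Then $\phi_0=0$ and $\phi_\ell(X)=f_0(\pi(X))$. Define $\beta_j=(1+1/\ell)^{j-\ell-1}$ for $1\le j\le\ell+1$, and
\[
g_0(X)=\sum_{j=1}^\ell\frac{\beta_j}{j}\,\phi_j(X),\qquad g(X)=g_0(X)+\sum_{(e,i)\in X}m_e .
\]
Up to scaling, $g_0$ is the potential of~\cite{BF24} for $f_0$. Because $\beta_j/\ell=\beta_{j+1}-\beta_j$ and $(1+1/\ell)^{\ell+1}\ge\eu$,
\begin{equation}\label{eq:rho}
\rho:=\sum_{j=1}^\ell\frac{\beta_j}{\ell}=1-\Big(1+\frac1\ell\Big)^{-\ell}\ \ge\ 1-\frac1\eu-\frac1{\eu\ell}.
\end{equation}
For $(e,i)\notin X$, the event $i\in I_j$ has probability $j/\ell$, and so
\begin{equation}\label{eq:marginal}
g((e,i)\mid X)=m_e+\sum_{j=1}^\ell\frac{\beta_j}{\ell}\,\E\big[f_0(e\mid\pi_{I_j}(X))\ \big|\ i\in I_j\big].
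\end{equation}
This quantity is non-negative, non-increasing in $X$, and at most $m_e+f_0(\{e\})=f(\{e\})\le1$. Thus $g$ meets the assumptions of Section~\ref{sec:alg}. The same formula shows that $g_0$ is monotone and submodular.

The next lemma extends the calculation of~\cite{BF24} from integral to fractional points.

\begin{lemma}[Objective Guarantee]\label{lem:objective}
For every point $x$ of the base polytope of $\cN$ and every $O\subseteq E$,
\[
\frac1\ell\sum_{i=1}^\ell\ip{c^x}{\chi_{O\times\{i\}}-x}\ \ge\ \rho f_0(O)+m(O)-f(\pi(S_x))-\frac{|J_x|}2-x(J_x).
\]
\end{lemma}

\begin{proof}
Write $S=S_x$, $J=J_x$ and $U=S\cup J$. The price of $v=(e,i)$ is a marginal value of $g$ with respect to a subset of $U-v$. Hence $c^x_v\ge m_e+g_0(v\mid U)$, where the last term is zero if $v\in U$. It follows that
\begin{align*}
\frac1\ell\sum_{i=1}^\ell\ip{c^x}{\chi_{O\times\{i\}}}
&\ge m(O)+\sum_{j=1}^\ell\frac{\beta_j}{j\ell}\,\E\Big[\sum_{i\in I_j}\sum_{e\in O}f_0(e\mid\pi_{I_j}(U))\Big]\\
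&\ge m(O)+\sum_{j=1}^\ell\frac{\beta_j}{\ell}\big(f_0(O)-\phi_j(U)\big).
\end{align*}
The second step uses $|I_j|=j$ and the submodularity and monotonicity of $f_0$.

An element $(e,i)\in J$ has $i\in I_j$ with probability $j/\ell$, and then it adds at most $1$ to $f_0$. So $\phi_j(U)\le\phi_j(S)+|J|\,j/\ell$. Also $\beta_j\le\ell/(\ell+1)$ for $j\le\ell$, which gives $\sum_{j=1}^\ell\beta_jj/\ell^2\le\frac12$. Therefore
\begin{equation}\label{eq:gain}
\frac1\ell\sum_{i=1}^\ell\ip{c^x}{\chi_{O\times\{i\}}}\ \ge\ m(O)+\rho f_0(O)-\frac{|J|}2-\sum_{j=1}^\ell\frac{\beta_j}{\ell}\phi_j(S).
\end{equation}

Next we bound $\ip{c^x}{x}$. The set $S$ contains at most one copy of each element of $E$. Fix $I\subseteq[\ell]$, and apply submodularity to the elements of $S$ with second coordinate $i$, separately for each $i\in I$. This gives
\[
\sum_{v\in S}\big[f_0(\pi_I(S))-f_0(\pi_I(S-v))\big]\le\sum_{i\in I}\big[f_0(\pi_I(S))-f_0(\pi_{I-i}(S))\big].
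\]
For $I=I_j$, the right-hand side has expectation $j(\phi_j(S)-\phi_{j-1}(S))$. All prices are at most $1$, so
\begin{equation}\label{eq:loss}
\ip{c^x}{x}\ \le\ x(J)+m(\pi(S))+\sum_{j=1}^\ell\beta_j\big(\phi_j(S)-\phi_{j-1}(S)\big).
\end{equation}
Subtract~\eqref{eq:loss} from~\eqref{eq:gain}. Since $\beta_j(1+1/\ell)=\beta_{j+1}$, the two sums over $j$ add up to
\[
\sum_{j=1}^\ell\big(\beta_{j+1}\phi_j(S)-\beta_j\phi_{j-1}(S)\big)=\beta_{\ell+1}\phi_\ell(S)=f_0(\pi(S)).
\]
The lemma follows from $f_0(\pi(S))+m(\pi(S))=f(\pi(S))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Run Algorithm~\ref{alg:search} on $\cN$ and $g$ with the copied system, and let $x,\hat y$ be its output. We return the vector $y$ with $y_e=\sum_i\hat y_{(e,i)}$. This linear map sends bases of $\cN$ to bases of the original matroid and preserves the left-hand side of the system. Hence $y\in Q$. Also $S_y\supseteq\pi(S_{\hat y})$.

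Suppose that all estimates are accurate, and let $O$ be a base with $\chi_O\in Q$ and $f(O)=\opt$. Each set $O\times\{i\}$ is a feasible base of $\cN$. Lemmas~\ref{lem:local} and~\ref{lem:objective}, together with~\eqref{eq:sparse}, give
\[
f(\pi(S_x))\ \ge\ \rho f_0(O)+m(O)-2d-\tfrac1{10}.
\]
By~\eqref{eq:curv} and~\eqref{eq:rho},
\[
\rho f_0(O)+m(O)=f(O)-(1-\rho)f_0(O)\ \ge\ \Big(1-\frac\kappa\eu-\frac1{\eu\ell}\Big)\opt .
\]
By Lemma~\ref{lem:restore}, $S_y$ contains all but at most $d$ elements of $\pi(S_x)$. Thus $f(S_y)\ge f(\pi(S_x))-d$, which proves the inequality.

It remains to supply the estimates. The deterministic algorithm evaluates~\eqref{eq:marginal} exactly with $O(2^\ell)$ value queries. The randomized algorithm draws $j\in[\ell]$ uniformly, and then a uniform $j$-element set $I\subseteq[\ell]$ containing $i$. The random variable $m_e+\beta_jf_0(e\mid\pi_I(X))$ lies in $[0,1]$ and has expectation~\eqref{eq:marginal}. By Hoeffding's inequality and a union bound, $O(\xi^{-2}\log(N/\delta))$ fresh samples per estimate make all $O(N^{10})$ estimates accurate with probability at least $1-\delta$. Since $N=n\ell$ and $1/\xi=N^{O(1)}$, the running times are as claimed.
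\end{proof}

\section{Completion and Enumeration}\label{sec:enum}

We now turn the point given by Theorem~\ref{thm:additive} into a feasible set and remove the additive loss. This proves the following theorem.

\general*

\subsection{Disjoint Side Groups}

Suppose first that the side groups are pairwise disjoint, and let $P$ be the base polytope of $\cM$. The \emph{relaxation} of the instance is the polytope $Q$ defined by
\[
R=\{z\in P: l'_j\le z(H_j)\le u'_j\text{ for all }j\in[h]\},\qquad Q=\{z\in R:\ip wz\le B\}.
\]
The matrix of the constraints added to $P$ has rank at most $d=h+1$.

\begin{lemma}[Completion]\label{lem:complete}
Given $y\in Q$, one can find in polynomial time a feasible set $T$ with $S_y\subseteq T$.
\end{lemma}

\begin{proof}
The set $\{z\in R: z_e=1\text{ for all }e\in S_y\}$ is a face of $R$ that contains $y$. Find a vertex of this face that minimizes $\ip wz$. By Lemma~\ref{lem:integral}, it is the indicator vector of a base $T\supseteq S_y$ that meets all quotas. Moreover, $w(T)\le\ip wy\le B$.
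\end{proof}

In particular, a non-empty relaxation contains the indicator vector of a base, as Theorem~\ref{thm:additive} requires.

Let $t=\lceil9d/\kappa\rceil$. For an independent set $Z$ of size $t$, let
\[
E_Z=\{e\in E\setminus Z: f(e\mid Z)\le f(Z)/t\}.
\]
If $Z\cup E_Z$ contains a base, we define a \emph{residual instance} on $E_Z$. Its matroid is $(\cM/Z)|E_Z$, its objective is $f_Z(T)=f(Z\cup T)-f(Z)$, and its budget is $B-w(Z)$. Its side groups are $H_j\cap E_Z$, with both bounds decreased by $|Z\cap H_j|$. A set $T\subseteq E_Z$ is feasible for the residual instance if and only if $Z\cup T$ is feasible for the original one. The curvature of $f_Z$ is at most $\kappa$, because
\[
f_Z(e\mid E_Z-e)\ge f(e\mid E-e)\ge(1-\kappa)f(\{e\})\ge(1-\kappa)f_Z(\{e\}).
\]

\begin{algorithm}[htb]
\caption{Completion and Enumeration}\label{alg:enum}
\begin{algorithmic}[1]
\Require A matroid FKSM instance with disjoint side groups, and an integer $\ell\ge1$.
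\Ensure A feasible set.
\State If $\cM$ has rank at most $t$, return an optimal solution found by exhaustive search.
\For{each independent set $Z$ of size $t$ such that $Z\cup E_Z$ contains a base}
\If{the relaxation $Q_Z$ of the residual instance is non-empty}
\State Apply Theorem~\ref{thm:additive} to $Q_Z$, $f_Z$ and $\ell$ to obtain $y\in Q_Z$.
\State Extend $S_y$ to a set $T$ by Lemma~\ref{lem:complete}, and record $Z\cup T$.
\EndIf
\EndFor
\State \Return the recorded set of largest value.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:enum}
Algorithm~\ref{alg:enum} always returns a feasible set. With $\ell=2n$ and the randomized version of Theorem~\ref{thm:additive}, its value is at least $(1-\kappa/\eu)\opt$ with probability at least $1-2^{-n}$. With $\ell=\lceil1/\epsilon\rceil$ and the deterministic version, its value is at least $(1-\kappa/\eu-\epsilon)\opt$.
\end{lemma}

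\begin{proof}
We may assume that the rank exceeds $t$. Every recorded set is feasible. Let $O$ be an optimal solution. Order it greedily, so that each element has the largest marginal value among the remaining elements of $O$ with respect to its predecessors. Let $Z$ consist of the first $t$ elements, and put $\gamma=f(Z)/t$.

For $e\in O\setminus Z$, the value $f(e\mid Z)$ is at most each of the first $t$ greedy marginal values. It is therefore at most their average $\gamma$. Thus $O\setminus Z\subseteq E_Z$, and the algorithm records a set for this $Z$. The residual instance has optimal value $\opt_Z=\opt-t\gamma$. Its singleton values are at most $\gamma$, so $\opt_Z\le n\gamma$.

Suppose that the inequality of Theorem~\ref{thm:additive} holds for this $Z$. In the randomized version, we ask for this to happen with probability at least $1-2^{-n}$. By monotonicity,
\begin{align*}
f(Z\cup T)&\ge t\gamma+\Big(1-\frac\kappa\eu-\frac1{\eu\ell}\Big)\opt_Z-\Big(3d+\frac1{10}\Big)\gamma\\
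&=\Big(1-\frac\kappa\eu\Big)\opt+\Big(\frac{\kappa t}\eu-3d-\frac1{10}\Big)\gamma-\frac{\opt_Z}{\eu\ell}\\
&\ge\Big(1-\frac\kappa\eu\Big)\opt+\frac\gamma5-\frac{\opt_Z}{\eu\ell}.
\end{align*}
The last step uses $\kappa t/\eu\ge9d/\eu>3.3d$ and $d\ge1$. If $\ell=2n$, then $\opt_Z/(\eu\ell)\le\gamma/(2\eu)\le\gamma/5$. If $\ell=\lceil1/\epsilon\rceil$, then $\opt_Z/(\eu\ell)\le\epsilon\,\opt$.
\end{proof}

\subsection{The General Case}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For disjoint side groups the theorem follows from Lemma~\ref{lem:enum}, since Algorithm~\ref{alg:enum} tries at most $n^t=n^{O(d/\kappa)}$ sets $Z$.

If the side groups overlap, partition their union into at most $2^h-1$ classes according to the groups that an element belongs to. Whether a set meets the quotas depends only on how many elements it takes from each class. There are at most $(n+1)^{2^h-1}$ vectors of such counts. For each vector that meets the quotas, we use the classes as disjoint side groups, with both bounds equal to the prescribed count. We discard the vector if the relaxation is empty. Otherwise we run Algorithm~\ref{alg:enum} with $d=2^h$. One of these instances contains an optimal solution, so the best output has the stated guarantee.

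For the last statement, we try every size $\nu\in\{0,\dots,n\}$ of the solution. If there are independent sets of size $\nu$, they are the bases of a truncation of the matroid. If there are sets of size $\nu$ that satisfy the laminar bounds, they are the bases of a matroid by Lemma~\ref{lem:laminar}. In both cases we solve at most $n+1$ instances with a base constraint, skip the infeasible ones, and keep the best output.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fksm}]
The groups $G_1,\dots,G_k$ form a laminar family. Apply Theorem~\ref{thm:general} with $h=0$ and $\kappa=1$. Then $d=1$ and $t=9$.
\end{proof}

\subsection{Further Discussion}

The ratios above cannot be improved by a constant. A cardinality constraint is the case of FKSM with one group and zero weights. For this case, the ratio $1-1/\eu+\epsilon$ needs more than polynomially many value queries~\cite{NW78}, and it is NP-hard for coverage functions~\cite{Feige98}. Under a cardinality constraint, the ratio $1-\kappa/\eu+\epsilon$ also needs more than polynomially many queries~\cite{SVW17}.

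A second hard budget cannot be added unless $\mathrm{P}=\mathrm{NP}$, because feasibility becomes NP-hard. Given numbers $s_1,\dots,s_k$, create groups $\{a_i,b_i\}$ with quota exactly one. Let $a_i$ cost $s_i$ in the first budget only, and let $b_i$ cost $s_i$ in the second only. With both budgets equal to $\frac12\sum_is_i$, the feasible sets correspond to the solutions of \textsc{Partition}.

The number of side groups cannot be unrestricted either. Perfect matchings of a bipartite graph are the bases of a partition matroid that take exactly one element from each of a family of disjoint side groups. By~\cite[Theorem 6]{CRSVZ26}, monotone submodular maximization over them has no constant-factor polynomial-time approximation, assuming the projection games conjecture and $\mathrm{NP}\not\subseteq\bigcap_{\epsilon>0}\mathrm{ZPTIME}(2^{n^\epsilon})$. Our method still gives an additive guarantee in this regime.

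\begin{corollary}
For matroid FKSM with any number $h$ of disjoint side groups, a randomized algorithm with running time $\poly$ always finds a feasible set $T$. With probability at least $1-2^{-n}$,
\[
f(T)\ge(1-1/\eu)\,\opt-(3h+4)\max_{e\in E}f(\{e\}).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:additive} to the relaxation with $d=h+1$, $\kappa=1$ and $\ell=n$, and then apply Lemma~\ref{lem:complete}. Since $\opt\le n\mu$, the additive loss is at most $(1/\eu+3h+3.1)\mu\le(3h+4)\mu$.
\end{proof}

\section{Conclusion}\label{sec:con}

Hard group quotas together with a hard budget admit the same ratio $1-1/\eu$ as a cardinality constraint. This holds for any number of disjoint or nested groups, and with a constant number of further groups that cross them. The proof keeps the solution nearly integral throughout a local search, which the convexity of the Lov\'asz extension makes possible. It would be useful to find an algorithm of practical speed with the same ratio. We also do not know whether the exponent $O(2^h)$ for overlapping side groups can be made polynomial in $h$.

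\appendix

\section{Missing Proofs in Section~\ref{sec:pre}}\label{app}

\subsection{Proof of Lemma~\ref{lem:sparse}}

Let $z$ be any point of $P$. Call a set $T$ \emph{tight} if $z(T)=\rk(T)$. By submodularity of the rank function, the tight sets are closed under union and intersection. Take a maximal chain $\emptyset=T_0\subset T_1\subset\cdots$ of tight sets. It ends with the ground set. Put $D_i=T_i\setminus T_{i-1}$.

For a tight set $T$, the set $T_{i-1}\cup(T\cap T_i)$ is tight, so by maximality it equals $T_{i-1}$ or $T_i$. Hence every tight set is a union of blocks $D_i$.

Let $J_1,\dots,J_p$ be the non-empty sets among the $J_z\cap D_i$. Each $z(D_i)$ is an integer. Thus each $z(J_i)$ is an integer between $1$ and $|J_i|-1$, and in particular $|J_i|\ge2$. Let $\mathcal D$ be the space of vectors that are supported on $J_z$ and sum to zero on every $J_i$. It has dimension $|J_z|-p$. A vector $\delta\in\mathcal D$ preserves all tight constraints of $P$, so $z\pm\epsilon\delta\in P$ for all small $\epsilon>0$.

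Now let $z$ be a vertex as in the lemma. Then $\mathcal D$ meets the kernel of $A$ only in $0$, so $|J_z|-p\le d$. Since $p\le|J_z|/2$, we get $|J_z|\le2d$. Also $z(J_z)\le\sum_i(|J_i|-1)=|J_z|-p\le d$. \qed

\subsection{Proof of Lemma~\ref{lem:integral}}

Suppose that $z$ is a vertex with $J_z\ne\emptyset$, and define $J_1,\dots,J_p$ as above. Let $J'_1,\dots,J'_{p'}$ be the non-empty sets $J_z\cap H_j$ for which $z(H_j)$ is an integer. They are pairwise disjoint, and each has at least two elements. Hence $p,p'\le|J_z|/2$.

Consider the equations $\delta(J_i)=0$ and $\delta(J'_i)=0$ for a vector $\delta$ supported on $J_z$. If $p+p'<|J_z|$, they have a non-zero solution. If $p+p'=|J_z|$, then both families partition $J_z$. In that case the equations are linearly dependent and again have a non-zero solution. For such a solution and small $\epsilon>0$, the points $z\pm\epsilon\delta$ lie in $P$ and satisfy all bounds. This contradicts the assumption that $z$ is a vertex. \qed

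\subsection{Proof of Lemma~\ref{lem:laminar}}

Add $E$ and all singletons to the family, with trivial bounds, if they are missing. Intersect the interval of $E$ with $\{\nu\}$. The family is now a rooted tree in which the children of each non-singleton member partition it.

We verify the base exchange axiom. Let $X$ and $Y$ satisfy all bounds, and let $b\in X\setminus Y$. Put $\Delta(G)=|X\cap G|-|Y\cap G|$. We have $\Delta(\{b\})=1$ and $\Delta(E)=0$. Let $G^*$ be the smallest member that contains $b$ and has $\Delta(G^*)\le0$. Its child containing $b$ has $\Delta>0$, so another child has $\Delta<0$. Starting from that child, descend through members with $\Delta<0$ to a singleton $\{a\}$. Then $a\in Y\setminus X$.

Every member that contains $b$ but not $a$ has $\Delta>0$. Every member that contains $a$ but not $b$ has $\Delta<0$. Therefore, for each member $G$, the number $|(X-b+a)\cap G|$ lies between $|X\cap G|$ and $|Y\cap G|$. So $X-b+a$ satisfies all bounds.

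To test whether a set $I$ extends to a set satisfying all bounds, process the tree from the leaves. For each member $G$, compute the possible sizes of a set $T$ with $I\cap G\subseteq T\subseteq G$ that satisfies the bounds of all members contained in $G$. These sizes form an interval of integers, possibly empty. For a singleton $\{e\}$, start from $\{1\}$ if $e\in I$ and from $\{0,1\}$ otherwise. For any other member, start from the sum of its children's intervals. In both cases, intersect with the member's own bounds. The set $I$ extends if and only if the interval of $E$ is non-empty. Taking $I=\emptyset$ tests existence. \qed

\end{document}
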